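\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assert}{Assertion}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medbreak}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{{\cal P}}

\title{Collaborative Search on the Plane among Unknown Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the empty two-dimensional grid, $k$ agents that know their number can find a
treasure at distance $D$ in expected time $O(D+D^2/k)$ without communicating. We
ask how much of this speed-up survives when the grid contains unknown obstacles
of arbitrary shape. The agents sense only adjacent nodes and leave no marks, and
$D$ bounds the length of a shortest free path to the treasure.

If every obstacle fits in a $w\times w$ square, we show that the optimal
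worst-case expected time of $k$ non-communicating agents that know $k$ is
\[
\Theta\Big(D+\frac{D^2}{k}+\min\Big\{Dw,\ \frac{D^2}{\log(2k)}\Big\}\Big).
\]
For unrestricted obstacles this is $\Theta(D+D^2/\log(2k))$, so the speed-up is
only logarithmic. In that case the optimum is attained with no information about
$k$, which is impossible on the empty grid.

We then let the agents communicate, but only at their starting point. For
unrestricted obstacles the optimal time becomes
$\Theta(D+D^2/k+D^{3/2}/\sqrt{\log(2k)})$, provided that $k\le\sqrt D/\log D$ or
that $k\ge D^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$. For the remaining
values of $k$ we determine it within a factor $O(\log^{3/2}D)$. Thus
communication at the nest restores linear speed-up for up to about $\sqrt D$
agents, and a polynomial increase beyond that number gains only a
polylogarithmic factor.
\end{abstract}

\section{Introduction}

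\paragraph{Background and Motivation:}
Feinerman, Korman, Lotker and Sereni \cite{FKLS12} proposed a model of central
place foraging in which $k$ identical probabilistic agents leave a common source
and look for a treasure at an unknown distance $D$ on the grid. They proved that
agents who know $k$ find it in expected time $O(D+D^2/k)$ without exchanging any
message, and that communication cannot improve this order. Agents who do not
know $k$ lose a factor slightly larger than $\log k$. In this model, therefore,
the size of the colony is worth knowing, whereas the report of a returning
forager is not.

Their algorithms send each agent straight to a random distant point. This is
possible because the ground is known in advance, and only the treasure is
hidden. A forager among rocks and vegetation must also discover how to get where
it wants to go. If the agents are silent, each of them has to make this
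discovery separately. We ask what speed-up is possible in that situation, how it
depends on the size of the obstacles, and which kind of information becomes
valuable.

Obstacles do not change the order of the search time of a single agent.
Depth-first search inside squares of doubling side takes time $O(D^2)$ in every
terrain. What the obstacles can take away is therefore the benefit of searching
as a group.

\paragraph{Our Results:}
We first consider agents that never communicate, in terrains whose obstacles
each fit in a $w\times w$ square. When $k$ is known, the optimal worst-case
expected time is
\begin{equation}\label{eq:silent}
\Theta\Big(D+\frac{D^2}{k}+\min\Big\{Dw,\ \frac{D^2}{\log(2k)}\Big\}\Big)
\end{equation}
for all $D$, $k$ and $w$ (Theorems~\ref{th:up1} and~\ref{th:low1}). The algorithm
knows neither $D$ nor $w$. The lower bound holds even if the agents have
distinct identities, share random bits and are told the coordinates of the
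treasure. Formula~\eqref{eq:silent} gives the running time of \cite{FKLS12} as
long as $w=O(1+D/k)$. For unrestricted obstacles it gives
$\Theta(D+D^2/\log(2k))$. The penalty for not knowing $k$ affects only the term
$D^2/k$, and so it disappears when the obstacles are unrestricted.

We next consider agents that communicate only at the source, among unrestricted
obstacles. We prove that they need time
\begin{equation}\label{eq:nest}
\Omega\Big(D+\frac{D^2}{k}+\frac{D^{3/2}}{\sqrt{\log(2k)}}\Big),
\end{equation}
and we match this bound when $k\le\sqrt D/\log D$ and when
$k\ge D^{1/2+\varepsilon}$ (Theorems~\ref{th:up2} and~\ref{th:low2}). Between
these ranges a gap of at most $O(\log^{3/2}D)$ remains. The main difficulty in
the upper bound is that agents sent to different places may enter the same
unknown region and explore it at the same time. We use planarity to bound the
total amount of such duplicated work.

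\paragraph{Related Work:}
Feinerman and Korman \cite{FK17} sharpened the results of \cite{FKLS12}. On the
empty grid, time $O(\phi(k)(D+D^2/k))$ is attainable without knowledge of $k$
exactly when $\sum_j1/\phi(2^j)$ converges, for non-decreasing $\phi$. Other
continuations study restricted memory and randomness \cite{LLNR14} and search
in a list of boxes \cite{FKR16}. Obstacles were introduced into this line of
work by Langner, Keller, Uitto and Wattenhofer \cite{LKUW15}. They show that
nine finite automata, which communicate whenever they meet, find the treasure in
finite time. We are not aware of earlier bounds on the speed-up of silent
probabilistic agents among arbitrary obstacles in the grid.

The closest quantitative results concern the exploration of an unknown tree with
$n$ nodes and depth $D$ by communicating agents \cite{FGKP06}. For trees
embedded in the grid, Dynia et al.\ \cite{DKMS06} obtain time
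$O(\sqrt D\,(n/k+D))$, in which the term $D^{3/2}$ already appears. Cosson,
Massouli\'e and Viennot \cite{CMV23} obtain $2n/k+O(D^2\log k)$, also in a model
with a planner at the root and limited information stored at the other nodes.
With unrestricted communication, Cosson and Massouli\'e \cite{CM26} recently
reached $2n/k+O(D\log^2k)$. Beyond trees, Ortolf and Schindelhauer \cite{OS12}
treat grids with rectangular obstacles, and Dereniowski et al.\ \cite{DDKPU15}
explore any graph of radius $D$ in time $O(D)$ with $Dn^{1+\varepsilon}$ agents
that communicate when they meet. All these algorithms pass information in the
field. Ours do not, and they allow arbitrary obstacles and cycles. In contrast
with \cite{DDKPU15}, our lower bounds show that without communication in the
field, time $O(D)$ requires $2^{\Omega(D)}$ agents.

Several of our tools are borrowed. A trip to a random point followed by a local
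search is the basic step of \cite{FKLS12}, and the weights $1/\phi(2^j)$ come
from \cite{FKLS12,FK17}. Our tubes are a discrete form of the classical covering
of Lipschitz curves \cite{KT59}. Keeping the explored region cut into connected
pieces of comparable size is an idea from constrained exploration by one agent
\cite{DKK06}. Lower bounds that hide a passage are traditional in online
navigation \cite{PY91,BRS97}.

\section{Preliminaries}

A \emph{terrain} declares each node of the grid $\Z^2$ \emph{free} or
\emph{blocked}. The \emph{source} $s=(0,0)$ is free. Let $G$ be the subgraph of
the grid induced by the free nodes, and let $G[X]$ be the subgraph induced by
the free nodes of a set $X$. We write $\|x\|$ for the maximum norm and set
$Q(x,r)=\{y\in\Z^2:\|y-x\|\le r\}$. The \emph{$r$-neighborhood} of $X$ is
$\bigcup_{x\in X}Q(x,r)$. Two nodes are \emph{$*$-adjacent} if $\|x-y\|=1$.
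Without the star, adjacency and connectivity refer to grid edges. An
\emph{obstacle} is a maximal $*$-connected set of blocked nodes. For
$w\in\{1,2,\dots,\infty\}$, a terrain is \emph{$w$-bounded} if $\|x-y\|<w$
whenever $x$ and $y$ lie in the same obstacle. Every terrain is
$\infty$-bounded.

An adversary, who knows the algorithm but not its random bits, fixes a terrain
and a node $\tau$ at distance at most $D$ from $s$ in $G$, where $D\ge2$ is an
integer. The $k$ agents start at $s$ at time $0$. In one time unit an agent
traverses an edge of $G$ or stays put. It knows its own coordinates and sees
which of its four neighbors are free. It cannot mark nodes. Memory and
computation are unrestricted. The running time is the first time at which some
agent visits $\tau$.

\emph{Silent} agents never exchange information. A silent algorithm is
\emph{uniform} if it does not depend on $k$. In the \emph{nest model}, agents
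exchange information freely and instantly while they are at $s$, and nowhere
else. In this model we assume that the agents know $k$ and are numbered, since
they can arrange this at time $0$ by comparing random bits. Logarithms are in
base $2$.

To \emph{sweep} a finite set $X$ from a free node $v\in X$ is to perform a
depth-first search of the component of $v$ in $G[X]$, ending at $v$. This takes
at most $2|X|$ steps and needs no map.

Let $1\le L\le\Delta$ be integers and let $\rho=\lceil\sqrt{\Delta/L}\,\rceil$,
so that $\Delta\le L\rho^2\le4\Delta$. A \emph{$(\Delta,L)$-tube} is a set
\[
X=\bigcup_{i=0}^{L}Q(\rho z_i,2\rho),\qquad\text{where } z_i\in\Z^2
\text{ and }\|z_i-z_{i-1}\|\le1 .
\]
Its \emph{base} is $z_0$, and its \emph{shape} is the sequence of differences
$z_i-z_{i-1}$. There are $9^L$ shapes. Tubes with different bases or shapes are
regarded as different. The following three elementary lemmas are proved in the
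Appendix.

\begin{lemma}\label{le:tube}
Every $(\Delta,L)$-tube has at most $200\Delta$ nodes. Every grid path with at
most $L\rho$ edges lies in such a tube, whose base can be taken to be $s$ if the
path starts at $s$. The $(\Delta,L)$-tubes can be divided into
$\chi=9^L(2L+5)^2$ classes, each consisting of pairwise disjoint tubes.
\end{lemma}

\begin{lemma}\label{le:detour}
Consider a $w$-bounded terrain, $w<\infty$, in which $s$ and $\tau$ are
connected. Let $\pi$ be any grid path from $s$ to $\tau$, possibly through
blocked nodes. Then the $w$-neighborhood of $\pi$ contains a free path from $s$
to $\tau$.
\end{lemma}

\begin{lemma}\label{le:planar}
Let $P_1,\dots,P_m,C_1,\dots,C_q$ be pairwise disjoint finite connected subsets
of $\Z^2$, with $|C_i|\le B$ for all $i$. Let $d_i$ be the number of sets $P_j$
adjacent to $C_i$. Then $\sum_i d_i|C_i|\le2\sum_i|C_i|+2Bm$.
\end{lemma}

\section{Upper Bounds}

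\subsection{Silent Agents}

\begin{theorem}\label{th:up1}
Let $\phi\ge1$ be a non-decreasing function with
$\sigma=\sum_{j\ge0}1/\phi(2^j)<\infty$. There is a uniform algorithm for
identical silent agents, depending only on $\phi$, whose expected running time
in every $w$-bounded terrain is
\[
O\Big(D+\min\Big\{\frac{D^2}{\log(2k)},\ Dw+\phi(k)\frac{D^2}{k}\Big\}\Big).
\]
The implied constant depends only on $\phi$. If the agents know $k$, the same
bound is attainable with $\phi(k)$ replaced by $1$ and an absolute constant.
\end{theorem}

\begin{proof}
In the uniform case, let $\mu(j)=1/(\sigma\phi(2^j))$ for $j\ge0$. If $k$ is
known, put $\phi=1$ and let $\mu$ be the point mass at $\lfloor\log k\rfloor$.
The constant $c$ is chosen at the end of the proof.

\begin{quote}
{\bf Algorithm 1.} Each agent performs stages $i=0,1,2,\dots$. In stage $i$ it
sets $a=2^i$ and repeats the following two steps $c$ times.
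\begin{itemize}
\item \emph{Tube step.} Draw an integer $J\ge1$ with $\Pr(J=j)=2^{-j}$, and set
$L=\min\{J,a^2\}$. Sweep an $(a^2,L)$-tube with base $s$ and a uniformly random
shape.
\item \emph{Trip step.} Draw $j$ from $\mu$ and then $z$ uniformly from
$Q(s,2^{j/2})$. If $\|z\|>a$, do nothing. Otherwise set
$b=\lceil a/(1+\|z\|)\rceil$, and sweep the union of $Q(az,2a)$ and the
$b$-neighborhood of a shortest grid path from $s$ to $az$.
\end{itemize}
\end{quote}

The path in the trip step has at most $2a\|z\|$ edges. Hence the set swept in
that step has at most $(4a+1)^2+(2b+1)^2+2a\|z\|(2b+1)=O(a^2)$ nodes. By
Lemma~\ref{le:tube}, the tube also has $O(a^2)$ nodes. So all agents complete
stage $i$ by time $O(4^i)$.

Let $L_0=\min\{D,\max\{1,\lfloor\log_{18}k\rfloor\}\}$, and note that
$D^2/L_0=O(D+D^2/\log(2k))$.

\begin{assert}\label{as:tube}
If $a^2\ge D^2/L_0$, then a tube step finds the treasure with probability at
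least $1/(18k)$.
\end{assert}

We have $L_0\le D\le a^2$, so $L=L_0$ with probability at least $2^{-L_0}$. In
that case $L\rho\ge a\sqrt{L_0}\ge D$. By Lemma~\ref{le:tube}, one of the
$9^{L_0}$ shapes then gives a tube containing a shortest free path to $\tau$.
Sweeping this tube finds the treasure, and $18^{-L_0}\ge1/(18k)$. This proves
Assertion~\ref{as:tube}.

\begin{assert}\label{as:trip}
If $w\le D$ and $a^2\ge4Dw+2\phi(k)D^2/k$, then a trip step finds the treasure
with probability $\Omega(1/k)$.
\end{assert}

Let $j_0=\max\{0,\lfloor\log(k/\phi(k))\rfloor\}$. Then
$2^{j_0}\ge k/(2\phi(k))$ and $2^{j_0}\phi(2^{j_0})\le k\phi(1)$. Let $z$ be
obtained by rounding both coordinates of $\tau/a$ towards zero. We have
$\|\tau-az\|<a$ and $\|z\|\le D/a\le\min\{a,2^{j_0/2}\}$. The agent therefore
draws $z$ with probability at least $\mu(j_0)/(9\cdot2^{j_0})=\Omega(1/k)$.

Suppose that it does. Since $a^2\ge4Dw\ge4w^2$,
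\[
b\ge\frac{a}{1+D/a}\ge\min\Big\{\frac a2,\frac{a^2}{2D}\Big\}\ge w .
\]
Extend the path from $s$ to $az$ by a shortest grid path from $az$ to $\tau$,
which stays in $Q(az,a)$. As $w\le\min\{a,b\}$, the swept set contains the
$w$-neighborhood of the extended path. Lemma~\ref{le:detour} now gives
Assertion~\ref{as:trip}.

Let $i_0$ be the first stage in which the hypothesis of at least one of the
assertions holds. Then $4^{i_0}$ is within the bound of the theorem. (If $w>D$,
the minimum in that bound is its first term.) There is a constant $\beta>0$ such
that, independently for each $i\ge i_0$, all agents miss the treasure in stage
$i$ with probability at most $(1-\beta/k)^{ck}\le e^{-\beta c}$. Choose $c$ so
that this is at most $1/8$. The expected running time is then
$O(\sum_{\ell\ge0}4^{i_0+\ell}8^{-\ell})=O(4^{i_0})$.
\end{proof}

\subsection{Agents that Communicate at the Nest}

\begin{theorem}\label{th:up2}
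In the nest model there is a deterministic algorithm, not depending on $D$,
whose running time in every terrain is $O(D^2/k+D^{3/2}\log D)$. Moreover, for
every fixed $\varepsilon>0$, if $k\ge D^{1/2+\varepsilon}$ then its running time
is $O(D+D^{3/2}/\sqrt{\log(2k)})$.
\end{theorem}

\begin{proof}
For integers $\Delta\ge2$ and $1\le L\le\Delta$, we give a procedure that visits
every node at distance at most $\Delta$ from $s$ in $G$, and ends with all
agents at $s$, in time
\begin{equation}\label{eq:proc}
O\Big(32^L\,\frac{\Delta^2}{k}
+\frac{\Delta^{3/2}}{\sqrt L}\Big(1+\frac{\log\Delta}{L}\Big)\Big).
\end{equation}
The theorem will follow by doubling $\Delta$. Throughout, tubes are
$(\Delta,L)$-tubes, and $\rho$ and $\chi$ are as in Lemma~\ref{le:tube}.

The procedure consists of \emph{excursions}, which are closed walks from $s$ of
length at most $c_0\Delta$ for an absolute constant $c_0$. They are grouped in
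\emph{batches}. The instructions for a batch depend only on earlier batches. By
waiting at $s$ as needed, the agents perform a batch of $q$ excursions and pool
their observations in time $c_0\Delta\lceil q/k\rceil$. Let $V$ be the set of
nodes visited so far by the procedure, and let $n$ be its final size. Since
$V\subseteq Q(s,c_0\Delta)$, we have $n=O(\Delta^2)$.

\medskip\noindent\emph{Pieces.}
The agents maintain a partition of $V$ into connected \emph{pieces}, each with
between $\Delta$ and $4\Delta$ nodes. The first excursion runs a depth-first
search until it has visited $\Delta$ nodes, and these form the first piece. (If
the component of $s$ is smaller, the procedure stops.) When a set $N$ of new
nodes is added to $V$, the partition is \emph{updated} as follows. Each
component of $G[N]$ with at least $\Delta$ nodes becomes a new piece. Each
smaller component is added to an adjacent old piece. Then every piece with more
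than $4\Delta$ nodes is split into pieces of the permitted size.

To split a piece, root a spanning tree of it at a leaf, so that every node has
at most three children. Among the subtrees formed by a node and all its
descendants, cut off a smallest one with at least $\Delta$ nodes. It has fewer
than $3\Delta$ nodes, so the remainder is connected and has more than $\Delta$
nodes. Repeat as needed.

A piece is \emph{open} if it has a free neighbor outside $V$, and \emph{closed}
otherwise. It is \emph{active} if it is open and contains a node at distance at
most $\Delta$ from $s$ in $G[V]$. To \emph{tour} an active piece is to walk to
it through $V$, traverse a spanning tree of it, and return to $s$. This takes at
most $10\Delta$ steps.

\begin{quote}
{\bf Algorithm 2.} Form the first piece. Then, in each phase $t=1,\dots,\rho$,
do the following.
\begin{enumerate}
\item Let $\cP_t$ be the family of active pieces, $m_t$ their number and $A_t$
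their union. These node sets stay fixed for the whole phase.
\item \emph{Probe} every member of $\cP_t$, and update the partition.
\item \emph{Advance} from $\cP_t$, and update the partition.
\end{enumerate}
\end{quote}

Advancing makes progress along every shortest path. Probing ensures that few
pieces are active in a typical phase. We describe the two steps in turn.

\medskip\noindent\emph{Probing.}
Call the components of $G-V$ at the start of the phase \emph{unknown
components}. Probing is one batch, with one excursion for each $P\in\cP_t$. The
agent tours $P$. Whenever it stands in $P$ next to an unknown component that it
has not yet entered, it explores that component by depth-first search. The
excursion has one of three outcomes.
\begin{itemize}
\item[(a)] The agent visits $\Delta$ nodes of a single unknown component. It
then returns to $s$ at once.
\item[(b)] On completing a component with fewer than $\Delta$ nodes, the agent
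finds that the components it has completed have at least $4\Delta$ nodes in
total. It then returns to $s$.
\item[(c)] The tour ends without (a) or (b) occurring.
\end{itemize}
In each case the excursion has length $O(\Delta)$.

\begin{assert}\label{as:active}
$\sum_t m_t\le9n/\Delta$.
\end{assert}

Let $\alpha_t,\beta_t,\gamma_t$ count the outcomes (a), (b), (c) in phase $t$,
and let $N_t$ be the set of new nodes visited while probing. There are never
more than $n/\Delta$ pieces.

For (a), consider the number of pairs of adjacent pieces. It does not decrease
when a piece is created, enlarged or split. A piece with outcome (a) is adjacent
to a component of $G[N_t]$ with at least $\Delta$ nodes, and this component
becomes a new piece. So the number of adjacent pairs grows by at least
$\alpha_t$. The adjacency graph of the pieces is a minor of the grid, hence
planar. Thus $\sum_t\alpha_t\le3n/\Delta$.

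For (b), apply Lemma~\ref{le:planar} to $\cP_t$ and the unknown components with
fewer than $\Delta$ nodes that were completed in this batch. We get
$4\Delta\beta_t\le2|N_t|+2\Delta m_t$.

For (c), all unknown components adjacent to the piece have been visited
entirely. The piece, together with whatever is added to it, has no unvisited
free neighbor. It therefore turns into one or more closed pieces. A closed piece
is never changed again, so $\sum_t\gamma_t\le n/\Delta$.

Since $m_t=\alpha_t+\beta_t+\gamma_t$, the bound on $\beta_t$ gives
$m_t\le2\alpha_t+2\gamma_t+|N_t|/\Delta$. Summing over $t$ proves
Assertion~\ref{as:active}.

\medskip\noindent\emph{Advancing.}
A \emph{cell} of a tube $X$ is a component of $G[X]$. It is \emph{finished} if
it is contained in $V$. For $u\in V\cap X$, the agents can tell whether the cell
of $u$ is finished, by checking whether the component of $u$ in $G[V\cap X]$ has
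a free neighbor in $X\setminus V$.

A \emph{job} of phase $t$ is a triple $(P,X,C)$ such that $P\in\cP_t$, $X$ is a
tube, and $C$ is a component of $G[X\setminus A_t]$ that is adjacent to
$P\cap X$ and lies in a cell of $X$ unfinished at the start of Step~3. The set
$C$ may contain nodes of $V$. The \emph{size} of the job is $|C|\le200\Delta$.
Let $S_t$ be the total size of the jobs of phase $t$.

The sets $C$ are not known beforehand, but their entrances are. An agent at
$u\in P\cap X$, where the cell of $u$ was unfinished, does a job by stepping to
a free neighbor $v\in X\setminus A_t$, sweeping $X\setminus A_t$ from $v$, and
stepping back. It skips $v$ if $v$ lies in the set $C$ of a job $(P,X,C)$ that
has already been done.

The work is divided by means of lists. Initially each $P\in\cP_t$ has one list,
consisting of all tubes that meet $P$. A node lies in at most $\chi$ tubes, so
the list has at most $4\Delta\chi$ entries. A batch has one excursion for each
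current list. The agent tours $P$ and does the outstanding jobs $(P,X,C)$ with
$X$ on the list as it passes their entrances. It \emph{aborts} and returns to
$s$ if, on completing a job, the jobs done in this excursion have total size
greater than $200\Delta$. Thus the excursion has length $O(\Delta)$. The list of
an aborted excursion is divided as evenly as possible into $2^L$ lists for the
next batch. Empty lists, and lists whose excursion did not abort, are discarded.
The step ends when no list remains.

Jobs with the same $P$ and $X$ have disjoint sets $C\subseteq X$, so an
excursion with a one-entry list never aborts. Hence Step~3 has at most
\begin{equation}\label{eq:batches}
1+\Big\lceil\frac{\log(4\Delta\chi)}{L}\Big\rceil
=O\Big(1+\frac{\log\Delta}{L}\Big)
\end{equation}
batches. In any batch a pair $(P,X)$ is assigned to at most one excursion, so
every job is done exactly once. Consequently at most $S_t/(200\Delta)$
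excursions abort, and the number of excursions in Step~3 is at most
\begin{equation}\label{eq:exc}
m_t+2^LS_t/(200\Delta).
\end{equation}

\begin{assert}\label{as:progress}
After phase $t$, every cell that meets $A_t$ is finished. After phase $\rho$,
every node at distance at most $\Delta$ from $s$ in $G$ has been visited.
\end{assert}

Let $K$ be a cell of $X$ that meets $A_t$ and is unfinished at the start of
Step~3. Each component of $G[K\setminus A_t]$ is a component of
$G[X\setminus A_t]$. It is adjacent to $K\cap A_t$ because $K$ is connected. So
it is the set $C$ of some job, and it is visited. This proves the first claim.

Now let $s=v_0,v_1,\dots,v_d$ be a free path with $d\le\Delta$. Suppose that at
the start of phase $t$ the nodes $v_0,\dots,v_h$ are in $V$ and $v_{h+1}$ is
not. The piece containing $v_h$ is then active. By Lemma~\ref{le:tube}, the
subpath from $v_h$ to $v_{\min\{h+L\rho,d\}}$ lies in a tube, and hence in a
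cell that meets $A_t$. So each phase either completes the path or extends its
visited prefix by at least $L\rho$ edges. Since $L\rho^2\ge\Delta$,
Assertion~\ref{as:progress} follows.

\begin{assert}\label{as:work}
$\sum_tS_t=O(\chi n)$.
\end{assert}

Fix one of the $\chi$ classes of disjoint tubes. Let ${\cal C}_t$ be the family
of sets $C$ that occur in jobs of phase $t$ whose tube is in this class. These
sets are connected, pairwise disjoint and disjoint from $A_t$. By
Lemma~\ref{le:planar}, the total size of these jobs is at most
\[
2\sum_{C\in{\cal C}_t}|C|+400\Delta m_t .
\]
Each $C\in{\cal C}_t$ lies in a cell that is unfinished before Step~3 of phase
$t$ and, by Assertion~\ref{as:progress}, finished after it. A cell has this
property for at most one $t$, and the cells of one class are disjoint. Hence
$\sum_t\sum_{C\in{\cal C}_t}|C|\le n$. By Assertion~\ref{as:active}, the class
contributes $O(n)$ in total. This proves Assertion~\ref{as:work}.

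\medskip\noindent\emph{Running time.}
By \eqref{eq:exc} and Assertions~\ref{as:active} and~\ref{as:work}, the
procedure has $O(2^L\chi\Delta)=O(32^L\Delta)$ excursions. By
\eqref{eq:batches}, it has $O(\rho(1+\log\Delta/L))$ batches. This proves
\eqref{eq:proc}.

The search algorithm runs the procedure afresh for $\Delta=2,4,8,\dots$, each
time with the value of $L$ that minimizes the expression in \eqref{eq:proc}. It
finds the treasure with some $\Delta<2D$. Substituting $L=1$ and summing over
$\Delta$ gives the first bound of the theorem.

For the second bound we may assume $\varepsilon\le1/2$. Then
$\sqrt D\le k^{1/(1+2\varepsilon)}\le k^{1-\varepsilon}$. Substitute
$L=\min\{\Delta,\lceil\frac{\varepsilon}{10}\log(2k)\rceil\}$. We have
$32^L=O(k^{\varepsilon/2})$, so the first term of \eqref{eq:proc} is
$O(\Delta^{3/2}k^{-\varepsilon/2})$. Also $\log\Delta/L=O(1/\varepsilon)$, since
$\Delta<2k^2$. For fixed $\varepsilon$, the bound \eqref{eq:proc} is therefore
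$O(\Delta+\Delta^{3/2}/\sqrt{\log(2k)})$. Summing over $\Delta$ completes the
proof.
\end{proof}

\section{Lower Bounds}

On the empty grid, every algorithm needs expected time $\Omega(D+D^2/k)$ for
some treasure within distance $D$, even with unrestricted communication
\cite[Section~2]{FKLS12}. The empty grid is $w$-bounded for every $w$, so only
the last terms of \eqref{eq:silent} and \eqref{eq:nest} need proof. In both
cases we choose the terrain at random and bound the expected time of every
deterministic algorithm. Averaging over the random bits of the agents then gives
a bad terrain for each probabilistic algorithm.

Both constructions use a pair of interlocking combs joined at one hidden node. A
\emph{gate} of order $r\ge1$ occupies the rectangle $[0,4r]\times[0,r+3]$. Its
free nodes are the following, where $i$ ranges over $0,\dots,r-1$.
\begin{itemize}
\item The lower comb, made of the row $[0,4r]\times\{0\}$ and the teeth
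$\{4i\}\times[0,r+1]$.
\item The upper comb, made of the row $[0,4r]\times\{r+3\}$ and the teeth
$\{4i+2\}\times[2,r+3]$.
\item The \emph{door}, which is one of the $r^2$ \emph{candidates} $(4i+1,y)$
with $2\le y\le r+1$.
\end{itemize}
The door is the only connection between the combs, and each comb node is
adjacent to at most one candidate.

A vertical \emph{link} from $(0,0)$ to $(0,20r)$ consists of a gate translated
by $(0,8r)$ and the two corridors $\{0\}\times[0,8r]$ and
$\{0\}\times[9r+3,20r]$. A horizontal link is its reflection in the diagonal.
Wherever the door is, the ends of a link are joined by a path of length at most
$30r$. An agent \emph{sees} a node when it stands next to it.

\begin{lemma}\label{le:gates}
Suppose that a family of gates of order $r$ have independent uniformly random
doors, and that the rest of the terrain is fixed. Let a single deterministic
agent start outside these gates. For any $\ell\ge1$ given gates of the family,
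the probability that it sees all their doors within $t$ steps is at most
$(et/(\ell r^2))^\ell$.
\end{lemma}

\begin{proof}
Draw independent variables $U_g$, one for each gate $g$, uniform in
$\{1,\dots,r^2\}$. Run the agent, and declare the $U_g$-th distinct candidate
that it sees in $g$ to be the door. If it sees fewer, choose the door uniformly
among the unseen candidates. This produces the correct distribution, since at
every moment an unseen door is uniform among the unseen candidates of its gate.

In one step the agent sees at most one candidate of a gate whose door it has not
seen before. So the event in the lemma implies that the $\ell$ corresponding
variables have sum at most $t$. The number of $\ell$-tuples of positive integers
with sum at most $t$ is $\binom{\lfloor t\rfloor}{\ell}\le(et/\ell)^\ell$, and
each has probability at most $r^{-2\ell}$.
\end{proof}

\subsection{A Tight Lower Bound for Silent Agents}

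\begin{theorem}\label{th:low1}
For all $D$, $k$ and $w$, every algorithm for $k$ silent agents has expected
running time
\[
\Omega\Big(D+\frac{D^2}{k}+\min\Big\{Dw,\ \frac{D^2}{\log(2k)}\Big\}\Big)
\]
in some $w$-bounded terrain with the treasure at distance at most $D$. This
holds even if the agents know $D$, $k$ and $w$, run different programs and share
random bits. The last term remains a lower bound if they also know $\tau$.
\end{theorem}

\begin{proof}
Let $r=\lfloor\min\{w/24,\ D/(60\log(2k))\}\rfloor$. If $r=0$, the last term is
$O(D)$, and it suffices to place the treasure at $(0,D)$ in the empty grid. So
assume $r\ge1$, and let $\ell=\lfloor D/(30r)\rfloor$. Then
$\ell\ge D/(60r)\ge\log(2k)$.

Call the nodes of $20r\Z^2$ \emph{junctions}. Join every two horizontally or
vertically consecutive junctions by a link with an independent uniformly random
door, and block all other nodes. Different links touch only at junctions. Place
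the treasure at $\tau=(0,20r\ell)$. Its distance from $s$ is at most
$30r\ell\le D$.

For each integer $i$, the vertical links of the $i$-th column contain a two-way
infinite free path in the strip $20ri\le x\le20ri+4r$. A $*$-connected set of
blocked nodes cannot cross this path. The same holds for rows. Hence the terrain
is $24r$-bounded, and so $w$-bounded.

Fix all random bits of the agents. An agent that reaches $\tau$ has crossed all
links of some self-avoiding path of $\ell$ links starting at $s$, and has seen
their doors. There are at most $4^\ell$ such paths. Set $t=\ell r^2/(8e)$. By
Lemma~\ref{le:gates}, the probability that some agent reaches $\tau$ by time $t$
is at most
\[
k\cdot4^\ell\cdot8^{-\ell}\le1/2 .
\]
The expected running time is thus at least $t/2=\Omega(Dr)$, as required.
\end{proof}

\subsection{A Lower Bound for Agents that Communicate at the Nest}

In the nest model an agent can tell the others where a door is. If the gates are
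far from the source, however, this information takes time $\Omega(D)$ to arrive.

\begin{theorem}\label{th:low2}
For all $D$ and $k$, every algorithm in the nest model has expected running time
\[
\Omega\Big(D+\frac{D^2}{k}+\frac{D^{3/2}}{\sqrt{\log(2k)}}\Big)
\]
in some terrain with the treasure at distance at most $D$. This holds even if
the agents know $D$ and can leave messages at the source.
\end{theorem}

\begin{proof}
Let $j=\lceil\log(2k)\rceil$. We may assume that $D/j$ exceeds a large absolute
constant, since otherwise the last term is $O(D)$. Set
\[
W=\lfloor D/2\rfloor,\qquad r=\big\lceil\sqrt{2eW/j}\,\big\rceil,\qquad
m=\lfloor D/(60r)\rfloor .
\]
Then $r=\Theta(\sqrt{D/j})$ and $m=\Theta(\sqrt{Dj})$. The free nodes form a
corridor from $s$ to $(0,W)$, followed by $m$ consecutive vertical links with
independent uniformly random doors. The treasure is at the far end, at distance
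at most $W+30rm\le D$. Number the gates $1,\dots,m$ starting from the source,
and fix all random bits of the agents. Let $f_q$ be the number of doors seen by
at least one agent by time $qW$. These are necessarily the first $f_q$ doors.

We claim that $\mathbf{E}(f_{q+1}-f_q)\le j+2$. If $f_q=m$, the difference is
zero. Otherwise let $g=f_q+1$. By time $qW$ no agent has passed door $g$. So the
event $f_q=g-1$, and on this event the whole execution up to time $qW$, are
determined by doors $1,\dots,g$. Condition on this event and on these doors. The
later doors are still independent and uniform, and all agents are outside the
later gates.

Consider the next $W$ steps. Every gate is at distance more than $W$ from $s$,
so an agent that enters a later gate does not reach $s$ again during these
steps. Everything that happens at $s$ in this period is therefore determined by
the conditioning. Hence each agent behaves as a single deterministic agent, and
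Lemma~\ref{le:gates} applies to it.

Let $Y$ be the largest $i\ge0$ such that some agent sees all of the doors
$g+1,\dots,g+i$ in this period. An agent cannot see one of these doors without
passing the preceding ones, so $f_{q+1}-f_q\le1+Y$. For $i\ge j$,
\[
\Pr(Y\ge i)\le k\Big(\frac{eW}{ir^2}\Big)^i\le k2^{-i}.
\]
Thus $\mathbf{E}(Y)\le j+k2^{-j}\le j+1$, which proves the claim.

Take $q=\lfloor m/(2(j+2))\rfloor=\Theta(\sqrt{D/j})$. Since $f_0=0$, the claim
gives $\mathbf{E}(f_q)\le m/2$. Finding the treasure by time $qW$ requires
$f_q=m$, and by Markov's inequality this has probability at most $1/2$. The
expected running time is therefore at least $qW/2=\Omega(D^{3/2}/\sqrt j)$.
\end{proof}

\section{Conclusion and Discussion}

Obstacles reverse the value of two kinds of information. On the empty grid,
silent agents gain from knowing their number, and once they know it they gain at
most a constant factor from talking. In the worst case over all terrains, silent
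agents gain at most a constant factor from knowing their number. Reports
delivered at the nest, on the other hand, raise the speed-up from
$\Theta(\log(2k))$ to $\Theta(k)$ for $k\le\sqrt D/\log D$.

These are worst-case statements. The terrains in our lower bounds have highly
convoluted obstacles, and our algorithms store maps, so we do not offer either
as a description of real foraging. It would be interesting to find the speed-up
among convex or random obstacles, and for agents with little memory.

We have not determined the exact running time in the nest model when
$k=D^{1/2+o(1)}$. At $k=\lceil\sqrt D\,\rceil$, for example, it lies between
$\Omega(D^{3/2})$ and $O(D^{3/2}\log D)$. The logarithm comes from dividing the
lists repeatedly in Algorithm~2, and we do not know whether it can be avoided.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof of Lemma~\ref{le:tube}}
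A tube has at most $(L+1)(4\rho+1)^2\le50L\rho^2\le200\Delta$ nodes.

Given a path with at most $L\rho$ edges, write it as $v_0,\dots,v_{L\rho}$,
repeating the last node if necessary. Let $z_i=\lfloor v_{i\rho}/\rho\rfloor$,
rounding each coordinate. Since $\|v_{i\rho}-v_{(i-1)\rho}\|\le\rho$, we have
$\|z_i-z_{i-1}\|\le1$. Every node of the path is within $\rho$ of some
$v_{i\rho}$, and hence within $2\rho$ of $\rho z_i$. If $v_0=s$ then $z_0=s$.

Finally, put two tubes in the same class if they have the same shape and their
bases are congruent modulo $2L+5$ in both coordinates. A tube with base $z_0$ is
contained in $Q(\rho z_0,(L+2)\rho)$, so distinct tubes of one class are
disjoint. \hfill$\Box$

\section{Proof of Lemma~\ref{le:detour}}
Let $N$ be the $w$-neighborhood of $\pi$, and let $S$ be the component of $s$ in
$G[N]$. Suppose that $\tau\notin S$. Let $Y$ be the component of $\tau$ in
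$\Z^2\setminus S$, and let $Z$ be the set of nodes of $Y$ adjacent to $S$. Every
grid path from $s$ to $\tau$ meets $Z$.

The set $Z$ is $*$-connected, by a standard duality argument (see \cite{T13} for
general versions). Indeed, both $Y$ and its complement are connected, and each
edge between them has an end in the finite set $S$. These edges form a finite
minimal cut, so their duals form a cycle. Two edges that are consecutive along
this cycle border a common unit square, so their ends in $Y$ are equal or
$*$-adjacent.

By the maximality of $S$, every node of $Z\cap N$ is blocked. Let $x$ be a node
of $\pi$ in $Z$, and let $H$ be the obstacle containing $x$. A node $*$-adjacent
to $H$ is within distance $w$ of $x$ in the maximum norm, and so lies in $N$. If
it belongs to $Z$, it is therefore blocked and belongs to $H$. As $Z$ is
$*$-connected, it follows that $Z\subseteq H$. Then no free path joins $s$ to
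$\tau$, a contradiction. \hfill$\Box$

\section{Proof of Lemma~\ref{le:planar}}
Let $I=\{i:d_i\ge3\}$. Contract each $P_j$, and each $C_i$ with $i\in I$, to a
single vertex. Keep one edge for every adjacent pair $(P_j,C_i)$ and delete
everything else. The result is a simple bipartite planar graph, so it has at
most $2(m+|I|)$ edges. Hence $\sum_{i\in I}(d_i-2)\le2m$, and
\[
\sum_id_i|C_i|\le2\sum_i|C_i|+B\sum_{i\in I}(d_i-2)\le2\sum_i|C_i|+2Bm .
\]
\hfill$\Box$

\end{document}
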